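# Iterative Proximal Minimization at Saddle Points with Continuous Symmetry: The Quartic Penalty Is Critical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative proximal minimization (IPM) turns a saddle point into a Nash equilibrium by adding a penalty of size $\rho\|y-x\|^b$ to an auxiliary function. For a non-degenerate saddle, any exponent $b>2$ will do. We ask which exponents survive when a continuous symmetry spreads the saddle into a manifold. The answer depends on the curvature of this manifold in the unstable direction. If the curvature is nonzero, the saddle is never an equilibrium for $b>4$, and for $b=4$ there is an explicit threshold for $\rho$. Only $b=3$ gives quadratic convergence for every auxiliary function in the IPM family, and for $b=4$ a strict equilibrium can repel the iteration. For the periodic Cahn–Hilliard energy, we prove that $b=4$ is the only exponent for which an index-1 saddle can be a Nash equilibrium. We also prove the quadratic convergence that has been observed numerically for this energy.

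## 1. Introduction

Transition states determine the mechanism and rate of rare events, and are usually modelled as saddle points of Morse index 1. In many applications they are not isolated. A molecule can be rotated, and a critical nucleus in a periodic cell can be translated, without changing the energy. The saddle then lies on a manifold of saddles, and its Hessian has zero modes.

Many algorithms search for saddles by following the lowest eigenvector of the Hessian, including the dimer method [8] and gentlest ascent dynamics [3]. The iterative minimization formulation (IMF) of Gao, Leng and Zhou [5] minimizes an auxiliary function at each step and converges quadratically. Gu, Zhang, Zhang and Zhou [6] added a superquadratic penalty to this function. They showed that, for a large penalty factor, the index-1 saddles are the Nash equilibria of a three-agent game.

Both theories assume non-degeneracy, and under this assumption the exponent of the penalty is a tuning parameter. However, both partial differential equations studied in [6] have periodic boundary conditions, so their nonconstant saddles are degenerate. This suggests a question: *for which penalties is a saddle with a continuous symmetry still a Nash equilibrium, and does the iteration still converge to it?*

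The closest result on saddle manifolds is that of Luo, Yin, Zhang and Zhang [9], who prove linear convergence of discrete high-index saddle dynamics. Du and Shi [2] prove quadratic convergence of a cubic-regularized method for non-degenerate critical points of prescribed index. Quadratic convergence to non-isolated solutions is known for cubic regularization near minima [10, 12], and for the Levenberg–Marquardt method [11], which does not select the index. Rebjock and Boumal [10] also observe that exact trust-region steps can fail near a manifold of minima.

The obstruction found here has no counterpart for minima, because it comes from the unstable direction. If the saddle manifold bends in that direction, the auxiliary function decreases at fourth order along a parabola through the saddle. The penalty must overcome this decrease. We obtain three results.

- The exponent $4$ is critical for the equilibrium property, with an explicit threshold for $\rho$ (Theorem 1). In particular, such a saddle is not a fixed point of the original IMF.
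- IPM converges quadratically to a saddle manifold for suitable parameters, without knowing its zero modes (Theorem 4). For other parameters the exact order is $2/(b-2)$, and at $b=4$ stability requires a second, larger threshold (Theorem 5).
- Every index-1 saddle of the periodic Cahn–Hilliard energy bends in its unstable direction, and only the quartic penalty can make it an equilibrium (Theorem 7).

Section 2 reviews the method and the game. Section 3 develops the theory, Section 4 treats examples, and Section 5 concludes.

## 2. Background

### 2.1 Saddle Manifold and Morse Index

Let $V:\mathbb R^d\to\mathbb R$ be smooth, with Hessian $H$. An *index-1 saddle manifold* is a compact connected smooth submanifold $\mathcal M$, without boundary and of positive dimension, such that for each $p\in\mathcal M$:

- $\nabla V(p)=0$;
- $\ker H(p)$ is the tangent space $T_p$ (the Morse–Bott condition);
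- $H(p)$ has exactly one negative eigenvalue, $-\mu(p)$.

**Notations:**

1. $v_1(x)$ is a unit eigenvector for the lowest eigenvalue of $H(x)$, and $\Pi(x)=v_1(x)v_1(x)^\top$. The map $\Pi$ is smooth near $\mathcal M$.
2. The normal space is $N_p=N_p^-\oplus N_p^+$, the sum of the negative and positive spectral subspaces of $H(p)$. We write $u_\pm$ for the components of $u$ in $N_p^\pm$.
3. $\Lambda=-H(p)\Pi(p)$, $\langle u,w\rangle_\Lambda=u^\top\Lambda w$ and $|u|_\Lambda^2=\langle u,u\rangle_\Lambda$.
4. For $x$ near $\mathcal M$, $\pi(x)$ is the nearest point of $\mathcal M$, $e(x)=x-\pi(x)$ and $\varepsilon(x)=\|e(x)\|$.
5. Near $p$, the manifold is a graph $\{p+\theta+G_p(\theta):\theta\in T_p\}$, where $G_p(\theta)=Q_p(\theta)+O(\|\theta\|^3)\in N_p$ and $Q_p$ is quadratic.

The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Review of Iterative Proximal Minimization

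Fix $\alpha,\beta\in\mathbb R$ with $g:=\alpha+\beta-1>0$. The auxiliary function of [5] and its penalized version in [6] are

$$W(y;x)=(1-\alpha)V(y)+\alpha V\big(y-\Pi(x)(y-x)\big)-\beta V\big(x+\Pi(x)(y-x)\big),$$

$$\widetilde W_\rho(y;x)=W(y;x)+\rho D(y-x).$$

For $\delta\in(0,\infty]$ we consider the iteration

$$x^{t+1}\in\Phi_\rho^\delta(x^t),\qquad \Phi^\delta_\rho(x)=\operatorname*{argmin}_{\|y-x\|\le\delta}\widetilde W_\rho(y;x).\tag{2.1}$$

IPM is the case $\delta=\infty$. A finite $\delta$ describes local minimization, as in the IMF, where $\rho=0$. All subproblems are solved exactly in this paper.

### 2.3 The Game

In the game of [6], three agents choose $y$, $x$ and a unit vector $u$. Their costs are $\widetilde W_\rho(y;x)$ with $uu^\top$ in place of $\Pi(x)$, then $\frac12\|x-y\|^2$, and $u^\top H(x)u$. At the profile $(p,p,v_1(p))$ the last two agents already act optimally. So only the first agent matters.

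**Definition 1.** A saddle $p$ is an *equilibrium* if it minimizes $\widetilde W_\rho(\cdot\,;p)$, that is, if $(p,p,v_1(p))$ is a Nash equilibrium. It is a *local equilibrium* if it is a local minimizer. In either case it is *strict* if the minimum is strict.

## 3. Iterative Proximal Minimization on Saddle Manifolds

### 3.1 The Unstable Curvature

The following assumptions hold throughout Section 3.

**Assumption 1 (Penalty Function).**

(a) $D\in C^1(\mathbb R^d)$ and $D(h)>0$ for $h\ne0$.

(b) There is $b>2$ such that $D(th)=t^bD(h)$ for all $t\ge0$.

**Assumption 2 (Potential Function).** $V$ has an index-1 saddle manifold $\mathcal M$, and is normalized so that $V=0$ on $\mathcal M$.

Assumption 1 covers $\|h\|^b$ and the penalties $\sum_i|h_i|^b$ used in [6].

**Definition 2.** The *unstable curvature* of $\mathcal M$ at $p$ is the quadratic map $q_p(\theta)=\Pi(p)Q_p(\theta)$ on $T_p$. We call $p$ *curved* if $q_p\not\equiv0$. We call $\mathcal M$ *definite* if $q_p(\theta)\neq0$ for all $p\in\mathcal M$ and all $\theta\ne0$ in $T_p$. We set

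$$K(p)=\max_{\theta\in T_p,\ D(\theta)=1}|q_p(\theta)|_\Lambda^2,\qquad c_0=\frac12\Big(1+\frac{(1-\alpha)^2}{g}\Big),\qquad\rho_1(p)=c_0K(p).\tag{3.1}$$

**Remark 1.** Differentiating $\nabla V(p+t\theta+G_p(t\theta))=0$ twice gives

$$q_p(\theta)=\frac{\nabla^3V(p)[\theta,\theta,v_1]}{2\mu}\,v_1 .$$

If $V$ is invariant under rotations $e^{t\Omega}$, then $v_1^\top q_p(\Omega p)=-\frac14\frac{d}{dt}\|\Omega(p+tv_1)\|^2\big|_{t=0}$. Thus a molecular saddle is curved whenever its unstable mode changes a moment of inertia at first order.

### 3.2 Saddle Manifolds and Nash Equilibrium

**Theorem 1.** *Let $p\in\mathcal M$.*

1. *If $b<4$ and $\rho>0$, or if $b=4$ and $\rho>\rho_1(p)$, then $p$ is a strict local equilibrium.*
2. *Suppose $p$ is curved. If $\rho=0$, or $b=4$ and $\rho<\rho_1(p)$, or $b>4$ and $\rho$ is arbitrary, then $p$ is not a local equilibrium.*
3. *If $H$ is bounded and $b\le4$, then for all large $\rho$ every point of $\mathcal M$ is a strict equilibrium.*

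Since $c_0\ge\frac12$, no choice of $\alpha,\beta$ removes the obstruction in Statement 2. The proof uses two lemmas. The first is a reduction of Lyapunov–Schmidt type.

Let $x=p+e$ and $y=p+\theta+z$, with $\theta\in T_p$ and $e,z\in N_p$. Write $q=q_p(\theta)$ and

$$h=y-x,\quad\varepsilon=\|e\|,\quad r=\varepsilon+\|h\|,\quad\xi=z-Q_p(\theta)+\frac\beta g\,q,\quad\omega=\|\xi\|+r^2 .$$

Then $\xi\in N_p$. The matrix $\mathcal H=(I-(\alpha+\beta)\Pi(p))H(p)$ is positive definite on $N_p$.

**Lemma 2.** *For small $r$, uniformly in $p$,*

$$W(y;x)-W(p;x)=\tfrac12\xi^\top\mathcal H\xi-c_0|q|_\Lambda^2+\alpha\langle e,q\rangle_\Lambda+O\big(r(\omega+\varepsilon)^2\big),\tag{3.2}$$

$$\nabla_yW(y;x)=\mathcal H\xi+O\big(r(\omega+\varepsilon)\big),\tag{3.3}$$

$$e(y)=\xi-\frac\beta g\,q+O(r\omega).\tag{3.4}$$

*If $\alpha=0$, the remainder in (3.2) is $O(r\omega(\omega+\varepsilon))$.*

*Proof.* Write $H=H(p)$. For a point $w=p+\theta'+z'$ within $O(r)$ of $p$, put $\zeta(w)=z'-G_p(\theta')$. Both $V$ and $\nabla V$ vanish at $w-\zeta(w)\in\mathcal M$. Taylor's formula at that point gives

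$$V(w)=\tfrac12\zeta^\top H\zeta+O(r\|\zeta\|^2),\quad\nabla V(w)=H\zeta+O(r\|\zeta\|),\quad e(w)=\zeta+O(r\|\zeta\|).\tag{3.5}$$

The function $W$ evaluates $V$ at $y_1=y$, $y_2=y-\Pi(x)h$ and $y_3=x+\Pi(x)h$. We have $\Pi(x)h=z_--e_-+O(\varepsilon r)$ and $z_-=\xi_--\frac{1-\alpha}gq$. Hence

$$\begin{aligned}\zeta(y_1)&=\xi-\tfrac\beta gq+O(r^3),\\ \zeta(y_2)&=\xi_++e_--q+O(\varepsilon r+r^3),\\ \zeta(y_3)&=\xi_--\tfrac{1-\alpha}gq+e_++O(\varepsilon r).\end{aligned}$$

The first line and (3.5) give (3.4). In each line the main term is $O(\omega+\varepsilon)$ and the error is $O(r(\omega+\varepsilon))$. So, up to the remainder in (3.2), $W(y;x)$ equals

$$\tfrac12\xi_+^\top H\xi_+-\tfrac\beta2e_+^\top He_+-\tfrac12\Big[(1-\alpha)\big|\xi_--\tfrac\beta gq\big|_\Lambda^2+\alpha|e_--q|_\Lambda^2-\beta\big|\xi_--\tfrac{1-\alpha}gq\big|_\Lambda^2\Big].$$

The terms in $\langle\xi_-,q\rangle_\Lambda$ cancel, and

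$$\frac{(1-\alpha)\beta^2}{g^2}+\alpha-\frac{\beta(1-\alpha)^2}{g^2}=2c_0.\tag{3.6}$$

The bracket is therefore $-g|\xi_-|_\Lambda^2+2c_0|q|_\Lambda^2-2\alpha\langle e,q\rangle_\Lambda+\alpha|e_-|_\Lambda^2$. Subtracting the same expansion at $y=p$, whose remainder is $O(\varepsilon^3)$, proves (3.2).

Next,

$$\nabla_yW=(1-\alpha)\nabla V(y_1)+\alpha(I-\Pi(x))\nabla V(y_2)-\beta\Pi(x)\nabla V(y_3).$$

Insert (3.5) and $\Pi(x)=\Pi(p)+O(\varepsilon)$. The main terms sum to $H\xi_+-gH\xi_-=\mathcal H\xi$, which proves (3.3).

Finally let $\alpha=0$. The error in $V(y_1)$ is $O(r\omega^2)$. Put $\hat x=x+\Pi(x)(p-x)=p+e_++O(\varepsilon^2)$, so that

$$W(y;x)-W(p;x)=V(y_1)-\beta\big(V(y_3)-V(\hat x)\big).$$

We have $\Pi(x)\nabla V(\hat x)=O(\varepsilon^2)$ and $y_3-\hat x=\Pi(x)(y-p)=z_-+O(\varepsilon r)=O(\omega)$. Taylor's formula at $\hat x$ gives

$$V(y_3)-V(\hat x)=\tfrac12z_-^\top Hz_-+O(\varepsilon^2\omega+\varepsilon r\omega+r\omega^2).$$

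Since $\varepsilon\le r$, this is the improved remainder. ∎

**Lemma 3.** *Let $b$ and $\rho$ be as in Statement 1 of Theorem 1. Put $j=3$ if $\alpha=0$ and $j=2$ otherwise. For small $\|h\|\ge\varepsilon$,*

$$\widetilde W_\rho(y;x)-\widetilde W_\rho(p;x)\ge c\|h\|^b-C\varepsilon\|h\|^j-C\varepsilon^b.\tag{3.7}$$

*The estimate is uniform in $p$ if $b<4$, or if $b=4$ and $\rho>\max_{\mathcal M}\rho_1$.*

*Proof.* Here $r\le2\|h\|$. Fix $\eta>0$. By Young's inequality, for small $r$ the remainder in (3.2) is at most

$$\eta\|\xi\|^2+C_\eta(r^5+\varepsilon r^j).\tag{3.8}$$

If $b<4$, then $c_0|q|^2_\Lambda\le C\|h\|^4\le\frac\rho2D(h)$. If $b=4$, then $h-\theta=O(\omega+\varepsilon)$ gives

$$c_0|q|_\Lambda^2\le\rho_1D(\theta)\le\rho_1D(h)+Cr^3(\omega+\varepsilon),$$

and the last term also obeys (3.8). In both cases a positive multiple of $D(h)$ remains from the penalty, and it absorbs $C_\eta r^5$. For small $\eta$, the term $\frac12\xi^\top\mathcal H\xi$ absorbs the multiples of $\eta\|\xi\|^2$. It remains to use $|\alpha\langle e,q\rangle_\Lambda|\le C|\alpha|\varepsilon\|h\|^2$ and $D(p-x)\le C\varepsilon^b$. ∎

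**Proof of Theorem 1.** *Statement 1* is (3.7) with $\varepsilon=0$.

*Statement 2.* Let $\theta$ attain the maximum in (3.1), and consider the parabola

$$y_t=p+t\theta+t^2\Big(Q_p(\theta)-\frac\beta gq_p(\theta)\Big),\qquad t\downarrow0 .$$

Along it $\xi=0$. Since $W(p;p)=0$, (3.2) gives

$$\widetilde W_\rho(y_t;p)=-\rho_1(p)t^4+\rho t^b(1+o(1))+O(t^5).$$

In each of the three cases this is negative for small $t$.

*Statement 3.* By (3.2), $W(y;p)\ge-C\|h\|^4$ for small $h$. The function $W(\cdot\,;p)$ has bounded Hessian and vanishes with its gradient at $p$. Hence, for all $y\in\mathbb R^d$ and $p\in\mathcal M$,

$$W(y;p)\ge-C\min(\|h\|^2,\|h\|^4).\tag{3.9}$$

For $2<b\le4$ the right side is at least $-CD(h)$. ∎

### 3.3 Convergence and Its Exact Order

We call $\delta$ *admissible* if $\Phi^\delta_\rho(p)=\{p\}$ for all $p\in\mathcal M$. For $\delta=\infty$ we also require that $\widetilde W_\rho(y;x)\to\infty$ as $\|y\|\to\infty$, uniformly for $x$ near $\mathcal M$.

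For the parameters of the next theorem, every small $\delta$ is admissible by Lemma 3. If $H$ is bounded and $\rho$ is large, then $\delta=\infty$ is admissible by Theorem 1, since $W$ grows at most quadratically.

**Theorem 4.** *Let $b<4$ and $\rho>0$, or $b=4$ and $\rho>\max_{\mathcal M}\rho_1$. Let $\delta$ be admissible. For $x$ near $\mathcal M$, the set $\Phi_\rho^\delta(x)$ is nonempty, and each of its points $y$ satisfies $\varepsilon(y)\le C\varepsilon(x)^\nu$, with $\nu$ as follows.*

| | $2<b\le3$ | $3\le b\le4$ |
|---|---|---|
| $\alpha=0$ | $b-1$ | $2$ |
| $\beta=0$ | $b-1$ | $(b-1)/(b-2)$ |
| $\alpha\beta\neq0$ | $b-1$ | $2/(b-2)$ |

*If $\nu>1$, every sequence (2.1) that starts near $\mathcal M$ converges to a point of $\mathcal M$.*

*Proof.* By admissibility, minimizers exist and stay bounded for $x$ near $\mathcal M$. Suppose $x_n\to p\in\mathcal M$ and $y_n\to y$, with $y_n\in\Phi^\delta_\rho(x_n)$. Then $\widetilde W_\rho(y_n;x_n)\le\widetilde W_\rho(x_n;x_n)$. In the limit $\widetilde W_\rho(y;p)\le0$, so $y=p$. Thus $\|h\|\to0$ uniformly as $\varepsilon(x)\to0$.

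For small $\varepsilon=\varepsilon(x)$, it follows that $y$ is an interior minimizer and that $p=\pi(x)$ is a competitor. By Lemma 3, either $\|h\|\le\varepsilon$ or $\|h\|^b\le C(\varepsilon\|h\|^j+\varepsilon^b)$. Therefore

$$r\le C\varepsilon\quad\text{if }b\le3\text{ or }\alpha=0,\qquad r\le C\varepsilon^{1/(b-2)}\quad\text{if }b\ge3.\tag{3.10}$$

By (3.3), the first-order condition is

$$\mathcal H\xi=-\rho\nabla D(h)+O\big(r(\|\xi\|+r^2+\varepsilon)\big).\tag{3.11}$$

Since $r^3\le r^{b-1}$, this and (3.4) give

$$\|\xi\|\le C(r^{b-1}+r\varepsilon),\qquad e(y)=-\frac\beta g\,q+O(r^{b-1}+r\varepsilon).\tag{3.12}$$

Inserting (3.10) and $\|q\|\le Cr^2$ yields the table. If $\nu>1$, the errors decay at least geometrically. The step lengths are then summable by (3.10). ∎

We next show that the loss of order is real. If $\mathcal M$ is definite, we orient $v_1(p)$ so that $q_p(\theta)=\|q_p(\theta)\|v_1(p)$ for all $\theta$. This orientation is continuous in $p$. Put

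$$\gamma(p)=\sqrt{K(p)/\mu(p)},\qquad a(x)=-e(x)^\top v_1(\pi(x)),\qquad\mathcal C=\{x\notin\mathcal M:a(x)\ge\varepsilon(x)/2\}.$$

Let $\chi=1$ if $b=4$, and $\chi=0$ otherwise.

**Theorem 5.** *Assume the hypotheses of Theorem 4, and let $y\in\Phi^\delta_\rho(x)$.*

1. *If $b<3$, then $\varepsilon(y)\ge c\,\varepsilon(x)^{b-1}$ for $x$ near $\mathcal M$.*
2. *Let $3<b\le4$, let $\alpha,\beta>0$, and let $\mathcal M$ be definite. Put $\nu=2/(b-2)$ and $p=\pi(x)$. Uniformly as $\varepsilon(x)\to0$,*

$$e(y)=-A(p)\max(a(x),0)^\nu\,v_1(p)+o(\varepsilon(x)^\nu),\qquad A=\frac{\beta\gamma}g\left(\frac{2\alpha\mu\gamma}{b(\rho-\chi\rho_1)}\right)^{\nu}.\tag{3.13}$$

   *For $b<4$, every sequence that starts in $\mathcal C$ near $\mathcal M$ approaches $\mathcal M$ with order exactly $\nu$.*

3. *In Statement 2 let $b=4$, and put*

$$\rho_2=\rho_1+\frac{\alpha\beta}{2g}K=\frac K2\Big(\alpha+\frac\beta g\Big).$$

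   *If $\rho>\max_{\mathcal M}\rho_2$, every sequence that starts near $\mathcal M$ converges to some $p^*\in\mathcal M$. If it starts in $\mathcal C$, then*

$$\frac{\varepsilon(x^{t+1})}{\varepsilon(x^t)}\longrightarrow\frac{\rho_2(p^*)-\rho_1(p^*)}{\rho-\rho_1(p^*)} .$$

   *If $\rho<\min_{\mathcal M}\rho_2$, there is a neighborhood of $\mathcal M$ that every sequence starting in $\mathcal C$ must leave.*

*Proof. Statement 1.* By Theorem 4, $\|h\|\ge\varepsilon(x)-\varepsilon(y)\ge\varepsilon/2$. Euler's identity gives $\|\nabla D(h)\|\ge bD(h)/\|h\|\ge c\varepsilon^{b-1}$. Since $r=O(\varepsilon)$, (3.11) implies $\|\xi\|\ge c\varepsilon^{b-1}$. Finally $e(y)=\xi+O(\varepsilon^2)$ by (3.4).

*Statement 2.* Put $\tau=\varepsilon^{1/(b-2)}$ and $\hat a=a(x)/\varepsilon\in[-1,1]$. By (3.10) and (3.12), the minimizer has $\theta=O(\tau)$ and $\xi=O(\tau^{b-1})$.

For any point $y$ with these two bounds, $D(h)=D(\theta)+o(\tau^b)$ and $\|\xi\|^2=o(\tau^b)$. The remainder in (3.2) is $O(\tau^5+\tau^{2b-3})=o(\tau^b)$. Hence

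$$\tau^{-b}\big(\widetilde W_\rho(y;x)-W(p;x)\big)=R(\theta/\tau)+o(1),$$

where

$$R(\vartheta)=\rho D(\vartheta)-\chi c_0\mu\|q_p(\vartheta)\|^2-\alpha\mu\hat a\|q_p(\vartheta)\|.$$

Take any sequence with $\varepsilon\to0$, and pass to a subsequence along which $p$, $\hat a$ and the minimizer's $\theta/\tau$ converge. Comparison with the points having $\xi=0$ shows that the limit $\vartheta$ minimizes the limiting function $R$ on $T_p$.

If $\hat a\le0$, then $R\ge(\rho-\chi\rho_1)D$, so $\vartheta=0$. If $\hat a>0$, then on each level set $D=s^b$ the function $R$ is smallest exactly where $\|q_p\|$ takes its maximum $\gamma s^2$. Its value there is $(\rho-\chi\rho_1)s^b-\alpha\mu\hat a\gamma s^2$. Minimizing over $s\ge0$, we obtain in both cases

$$\|q_p(\vartheta)\|=\gamma\left(\frac{2\alpha\mu\gamma\max(\hat a,0)}{b(\rho-\chi\rho_1)}\right)^\nu .$$

By (3.12), $e(y)=-\frac\beta g\tau^2q_p(\theta/\tau)+o(\tau^2)$. The sequence was arbitrary, so (3.13) holds uniformly.

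For $x\in\mathcal C$ the main term of (3.13) dominates. Hence

$$a(y)=(1+o(1))\,\varepsilon(y)=(A(p)+o(1))\,a(x)^\nu.\tag{3.14}$$

In particular $y\in\mathcal C$, and the claim about the order follows.

*Statement 3.* Now $\nu=1$ and $A=(\rho_2-\rho_1)/(\rho-\rho_1)$. If $\max A<1$, the errors decay geometrically by (3.13), and the steps are summable by (3.10). The limiting ratio follows from (3.14). If $\min A>1$, then (3.14) shows that $a(x^t)$ grows geometrically as long as the sequence stays near $\mathcal M$. ∎

For $b>4$ even the distance to $\mathcal M$ fails to converge.

**Proposition 6.** *Let $b>4$ and $\beta\ne0$. Suppose $H$ is bounded and $\mathcal M$ is definite. For all large $\rho$, no IPM sequence satisfies $\operatorname{dist}(x^t,\mathcal M)\to0$.*

*Proof.* Otherwise a subsequence of $(x^t,x^{t+1})$ converges to some $(p,y)\in\mathcal M\times\mathcal M$ with $y\in\Phi^\infty_\rho(p)$. By Theorem 1, $h=y-p\ne0$.

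By (3.9), $\rho D(h)\le C\|h\|^4$, with $C$ independent of $\rho$. So $r=\|h\|$ is small for large $\rho$, and $\rho\|\nabla D(h)\|\le Cr^3$. The first-order condition and (3.3) give $\xi=O(r^3)$, and therefore $\|\theta\|\ge r/2$. Now (3.4) reads $0=-\frac\beta gq+O(r^3)$. This contradicts $\|q\|\ge cr^2$. ∎

### 3.4 Generalization to High Index Saddle Manifolds

Suppose $H$ has exactly $k\ge1$ negative eigenvalues on $\mathcal M$, and let $\Pi(x)$ project onto the $k$ lowest eigenvectors. The proofs of Lemmas 2 and 3 use only two properties of $\Pi$: it is Lipschitz near $\mathcal M$, and $\Pi(p)$ is the orthogonal projection onto $N_p^-$. Both still hold. Hence Theorems 1 and 4, Statement 1 of Theorem 5, and Proposition 6 hold for index $k$, with the same proofs and the same threshold (3.1).

## 4. Examples

### 4.1 ODE Example

Let $V(x)=-\frac18(\|x\|^2-1)^2$ on $\mathbb R^2$, with $\alpha=\beta=1$ and $D(h)=\|h\|^4$. The unit circle is a definite index-1 manifold with $\mu=1$ and $\gamma=\frac12$. Hence $\rho_1=\frac18$ and $\rho_2=\frac14$.

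At a point $x$ of radius $R$, let $s$ and $\theta$ be the radial and tangential components of $y-x$. Then

$$\widetilde W_\rho=-\tfrac18(R^2-1+\theta^2)^2+\tfrac18\big((R+s)^2-1\big)^2+\rho(s^2+\theta^2)^2 .$$

For $\rho>\frac18$ this function is coercive, and at $R=1$ its only minimizer is $s=\theta=0$. So every point of the circle is a strict global equilibrium, and $\delta=\infty$ is admissible.

By (3.13), one step from just outside the circle multiplies the error by $1/(8\rho-1)+o(1)$. For $\frac18<\rho<\frac14$, IPM therefore moves away from a circle of strict equilibria.

### 4.2 Cahn–Hilliard Equation

On $\mathbb T=\mathbb R/\mathbb Z$, consider

$$F(\phi)=\int_{\mathbb T}\frac{\kappa^2}2\phi'^2+\frac14(\phi^2-1)^2\,dx,\qquad\phi\in m+X,$$

where $X$ is the mean-zero subspace of $H^1(\mathbb T)$. The Hessian is the form $\langle Lu,u\rangle$ on $X$, with $L=-\kappa^2\partial_x^2+3\phi^2-1$.

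As in [6], eigenvectors and projections refer to the inner product $(u,w)_{-1}=\int u\,(-\partial_x^2)^{-1}w$. We take $V=F$ and $D(h)=\int|h|^b$ with $b>2$. An *index-1 saddle* is a critical point whose Hessian has exactly one negative eigenvalue $-\mu$. Nothing is assumed about the kernel.

**Theorem 7.** *Let $\kappa>0$, $m\in\mathbb R$ and $\alpha+\beta>1$. Let $\phi$ be any index-1 saddle of $F$ on $m+X$.*

1. *If $b\ne4$, then $\phi$ is not an equilibrium for any $\rho\ge0$.*
2. *If $b=4$, then $\phi$ is an equilibrium exactly when $\rho\ge\rho_*$, where*

$$0<\frac{c_0\,\mu\,(\int\phi v_1)^2}{4\int\phi'^4}\le\rho_*<\infty .$$

3. *Let $b=4$, $\alpha=0$ and $\rho>\rho_*$. Then IPM is well defined in an $H^1$-neighborhood of the translates of $\phi$. It converges to a translate, and the $H^1$-distance to the set of translates decreases quadratically.*

The choice $\alpha=0$, $\beta=2$, $b=4$ is the one for which [6] reports quadratic convergence numerically. The main step of the proof is to show that every index-1 saddle is curved.

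**Lemma 8.** *An index-1 saddle $\phi$ is nonconstant, the kernel of its Hessian on $X$ is $\mathbb R\phi'$, and $\int\phi v_1\ne0$.*

The positivity statement (4.1) below also arises in the stability theory of periodic waves of the modified Korteweg–de Vries equation. Bronski, Johnson and Kapitula [1] compute such constrained indices from moments of the wave. We claim no novelty for (4.1), but give a direct proof that needs no genericity assumption.

*Proof.* At a constant state the eigenvalues occur in sine–cosine pairs, so the index is even. Thus $\phi$ is nonconstant, with some minimal period $1/\ell$. The function $\phi'\in\ker L$ has $2\ell$ zeros. By the oscillation theorem for periodic eigenfunctions [4], $L$ then has at least $2\ell-1$ negative eigenvalues. The index on $X$ is at least $2\ell-2$, so $\ell=1$.

Let $Y=\{u\in H^1:\int u=\int\phi u=0\}$. We claim that

$$\langle Lu,u\rangle\ge0\ \text{ on }Y,\quad\text{with equality only on }\mathbb R\phi'.\tag{4.1}$$

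This implies $v_1\notin Y$, that is, $\int\phi v_1\neq0$. If $u$ lies in the kernel of the Hessian on $X$, choose $t$ with $u+tv_1\in Y$. The form takes the value $-\mu t^2$ there, so $t=0$ and $u\in\mathbb R\phi'$. It remains to prove (4.1).

*Step 1: the kernel on $Y$.* Rescale $x$ so that $\kappa=1$. For some constants $\sigma$ and $E$,

$$\phi''=\phi^3-\phi-\sigma,\qquad\phi'^2=P(\phi):=\tfrac12\phi^4-\phi^2-2\sigma\phi+2E .$$

This step applies to every nonconstant periodic solution, taken over one minimal period. Bars denote averages. Put $s=\overline{\phi^2}$, let $S$ be a periodic primitive of $\phi^2-s$, and define

$$w_1=\phi^2-1,\qquad w_2=\phi^3+(s-2)\phi-3\sigma-\phi'S .$$

Direct differentiation gives

$$Lw_1=6\sigma\phi+1-4E,\qquad Lw_2=(2s-8E)\phi+(1+3s)\sigma,\qquad L(x\phi'+\phi)=2\phi+3\sigma .$$

The solutions on $\mathbb R$ of $Lu\in\operatorname{span}(1,\phi)$ form a space of dimension four. It contains the nonperiodic function $x\phi'+\phi$. Hence its periodic subspace $\mathcal N$ has dimension at most three.

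The identities $\overline{\phi''}=0$ and $\overline{\phi'^2}=-\overline{\phi\phi''}$ give $\overline{\phi^3}=\bar\phi+\sigma$ and $\frac32\overline{\phi^4}=2s+3\sigma\bar\phi-2E$. Integrating the terms containing $S$ by parts, we find

$$B:=\begin{pmatrix}\overline{w_1}&\overline{\phi w_1}\\ \overline{w_2}&\overline{\phi w_2}\end{pmatrix}=\begin{pmatrix}s-1&\sigma\\-\sigma&\frac12s^2-2E\end{pmatrix}.$$

Now $16\det B$ is the discriminant of

$$Z(t)=(t^2-s)^2-2P(t)=2(1-s)t^2+4\sigma t+s^2-4E .$$

The function $t^2-s$ vanishes at an interior point of the range of $\phi$. There $P>0$, so $Z<0$. At an endpoint of the range where $t^2$ is largest, $P=0$ and $t^2>s$, so $Z>0$. Since $Z$ changes sign, $\det B>0$.

It follows that $\mathcal N=\operatorname{span}(\phi',w_1,w_2)$ and $\mathcal N\cap Y=\mathbb R\phi'$. The space $\mathcal N\cap Y$ is the kernel of the form restricted to $Y$.

*Step 2: continuation.* Keep $\sigma$ fixed and decrease $E$ until the periodic orbit shrinks to the center $\phi_0$, where $1-3\phi_0^2>0$. Rescale each period to $[0,2\pi]$, with the maximum at $0$. Write the constraints as orthogonality to $1$ and to $(\phi-\phi_0)/\|\phi-\phi_0\|_\infty$.

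The form and the constraints vary continuously up to the limit. There the form is a positive multiple of $\int(u'^2-u^2)$ on $\{1,\cos\}^\perp$, which is nonnegative with a one-dimensional kernel. The eigenvalues on $Y$ are continuous in $E$, and by Step 1 zero is always a simple eigenvalue. So the number of negative eigenvalues is constant, and equals zero. ∎

**Proof of Theorem 7.** Subtract a constant so that $F(\phi)=0$. Write $\Pi=\Pi(\phi)$, $v=v_1(\phi)$ and $W_0(u)=W(\phi+u;\phi)$. For $u\in X$,

$$F(\phi+u)=\tfrac12\langle Lu,u\rangle+\int\phi u^3+\tfrac14\int u^4 .$$

*Statement 1.* As $t\to\infty$, $W_0(tv)=-gF(\phi+tv)\sim-\frac g4t^4\int v^4$. So for $b<4$ the functional $\widetilde W_\rho(\cdot\,;\phi)$ is unbounded below.

Next put $q=\frac12\Pi\phi''=-\frac12(\int\phi v)\,v$, which is nonzero by Lemma 8. Let $\phi_t=\phi(\cdot+t)$ and $u_t=\phi_t-\phi-\frac\beta gt^2q$. Since $\Pi\phi'=0$, the three arguments of $F$ in $W_0(u_t)$ are, up to $O(t^3)$ in $H^1$,

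$$\phi_t-\tfrac\beta gt^2q,\qquad\phi_t-t^2q,\qquad\phi-\tfrac{1-\alpha}gt^2q .$$

Expand $F$ at the critical points $\phi_t$ and $\phi$, and use (3.6). As $t\downarrow0$,

$$W_0(u_t)=-\tfrac14c_0\mu\Big(\int\phi v\Big)^2t^4+O(t^5),\qquad D(u_t)\sim t^b\int|\phi'|^b.\tag{4.2}$$

So for $b>4$ the saddle is not even a local equilibrium.

*Statement 2.* Write $u=\theta\phi'+z$ with $(z,\phi')_{-1}=0$. Put $n=\|u\|_{L^4}$, and let $\|\cdot\|$ denote the $H^1$ norm. Then $|\theta|+\|z\|_{L^4}\le Cn$.

The functional $W_0$ is a polynomial with terms of degrees two, three and four. Its quadratic part is

$$\tfrac12\langle L(I-\Pi)z,(I-\Pi)z\rangle+\tfrac12g\mu\,(z,v)_{-1}^2 .$$

This form in $z$ is positive definite by Lemma 8. It is a compact perturbation of a coercive form, so it is at least $c\|z\|^2$.

The cubic part is bounded on $L^4$. It vanishes at $\theta\phi'$, because $\Pi\phi'=0$ and $\phi\phi'^3$ is the derivative of a function of $\phi$. Hence it is $O(\|z\|n^2)$. The quartic part is $O(n^4)$. By Young's inequality,

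$$W_0(u)\ge c\|z\|^2-Cn^4.\tag{4.3}$$

Therefore $\rho_*:=\sup_{u\ne0}\big(-W_0(u)/n^4\big)$ is finite, and $\phi$ is an equilibrium exactly when $\rho\ge\rho_*$. The lower bound on $\rho_*$ follows from (4.2).

*Statement 3.* Since $\rho>\rho_*$, a convex combination of (4.3) and $W_0\ge-\rho_*n^4$ gives

$$W_0(u)+\rho n^4\ge c_1(\|z\|^2+n^4)\quad\text{for some }c_1>0.\tag{4.4}$$

Let $\psi$ be the current iterate. After a translation, $\psi=\phi+e$, where $\varepsilon=\|e\|$ is the distance from $\psi$ to the translates. The lowest eigenvalue is simple and isolated, so perturbation theory [7] gives $\|v_1(\psi)-v\|\le C\varepsilon$ for a suitable sign of $v_1(\psi)$.

Put $\hat\psi=\phi+(I-\Pi(\psi))e$ and $J_\psi(a)=F(\hat\psi+av_1(\psi))-F(\hat\psi)$. Since $\alpha=0$,

$$W(\phi+u;\psi)-W(\phi;\psi)=W_0(u)-\beta\big(J_\psi(a)-J_\phi(a_0)\big),$$

where $a=(u,v_1(\psi))_{-1}$ and $a_0=(u,v)_{-1}$.

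The function $J_\psi$ is a quartic polynomial with no constant term. Its linear coefficient is $O(\varepsilon^2)$, because $\hat\psi-\phi$ is $H^{-1}$-orthogonal to the eigenvector $v_1(\psi)$. Its other coefficients are within $O(\varepsilon)$ of those of $J_\phi$. Moreover $|a-a_0|\le C\varepsilon n$ and $|a_0|\le C\min(n,\|z\|)$. Hence, for all $u\in X$,

$$|J_\psi(a)-J_\phi(a_0)|\le C(\varepsilon^2+\varepsilon n)\|z\|+C(\varepsilon^3n+\varepsilon^2n^2+\varepsilon n^3+\varepsilon n^4).$$

By convexity $D(u-e)\ge n^4-C\varepsilon n^3$, and clearly $D(-e)\le C\varepsilon^4$. For small $\varepsilon$, these estimates, (4.4) and Young's inequality give

$$\widetilde W_\rho(\phi+u;\psi)-\widetilde W_\rho(\phi;\psi)\ge\tfrac12c_1(\|z\|^2+n^4)-C\varepsilon^4 .$$

So the functional is coercive on $X$. It is also weakly lower semicontinuous, and therefore has a minimizer. Every minimizer satisfies $|\theta|\le C\varepsilon$ and $\|z\|\le C\varepsilon^2$. Consequently

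$$\|\phi+u-\phi(\cdot+\theta)\|\le C(\theta^2+\|z\|)\le C\varepsilon^2 .$$

The step has length $O(\varepsilon)$, so the iterates converge to a translate of $\phi$. ∎

### 4.3 Allen–Cahn Equation

Consider the same energy in the $L^2$ metric, without the mass constraint. A nonconstant index-1 saddle satisfies $\phi(\cdot+\frac12)=-\phi$, while $v_1$ has period $\frac12$. Hence $\int\phi''v_1=0$, and the saddle is not curved. The thresholds for $\rho$ observed in [6] for this equation are therefore not caused by unstable curvature. The auxiliary functional is still unbounded below for $b<4$.

### 4.4 Comparison of the Cubic and Quartic Penalties

By Theorems 4 and 5, $b=3$ is the only exponent that gives local quadratic convergence for all $\alpha,\beta$. By Theorem 7, $b=4$ is the only exponent for which the Cahn–Hilliard game can have its index-1 saddles as equilibria. The choice $\alpha=0$, $b=4$ provides both quadratic convergence and the equilibrium property.

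## 5. Conclusion

At a saddle with a continuous symmetry, the exponent of the proximal penalty decides whether the saddle is a Nash equilibrium at all. The unstable curvature gives the local equilibrium threshold $\rho_1$. For definite index-1 manifolds and $\alpha,\beta>0$, it also gives the stability threshold $\rho_2$ and the exact rate of convergence. For the periodic Cahn–Hilliard energy, curvature excludes $b>4$ and growth at infinity excludes $b<4$, which leaves only the quartic penalty.

We have not treated the endpoint values $\rho=\rho_1$ and $\rho=\rho_2$, or the sharpness of the order for $\beta=0$ and $b>3$. It also remains open how many inner gradient steps are needed before these effects appear.
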